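\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\md}{\,\mathrm d}

\begin{document}

\begin{frontmatter}

\title{Universal limits of the bias-corrected eigenvalues of a high-dimensional generalized Fisher matrix and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rescaling the coefficients of the characteristic polynomial of a generalized Fisher matrix gives an exactly unbiased estimating equation for all population eigenvalues. We find the limits of its roots when both ratios of dimension to sample size converge in $(0,1)$, and the population spectrum converges and stays in a compact subset of $(0,\infty)$. For real i.i.d.\ entries with finite variance, discrete ones included, the distribution of the roots converges in probability to an explicit law on a two-dimensional region. On the real axis, the boundary of this region is the phase transition for spikes. With finite fourth moments and finitely many fixed spikes, the roots that stay away from the region converge almost surely to the distant spikes, with the right multiplicities. The main tool is that, with probability tending to one, the characteristic polynomial is not exponentially close to a given subspace of proportional codimension. This also holds for real Wigner matrices with finite variance, and it proves for them the semicircle-to-circle heat flow conjecture of Hall and Ho, with convergence in probability.
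\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Int}

Two $p$-dimensional populations with covariance matrices $\Sig_1$ and $\Sig_2$ are usually compared through the roots of
\begin{equation}\label{model}
\det(\Sig_1-\alpha\Sig_2)=0 .
\end{equation}
In signal processing, the roots that are isolated from the others, called spikes, give the number and the strengths of the signals. Replacing $\Sig_i$ by the sample covariance matrix $\mathbf S_i$ leads to the eigenvalues of the Fisher matrix $\mathbf F=\mathbf S_1\mathbf S_2^{-1}$, which are inconsistent when $p$ is comparable with the sample sizes. However, each coefficient of the sample equation is biased only by a known factor, whatever the distribution of the data. The bias can therefore be removed exactly. This paper determines what the roots of the corrected equation recover.

For one sample, the inversion of the map from population to sample spectrum has been studied by El Karoui \cite{EK}, Mestre \cite{Me} and, through unbiased estimators of moments, Kong and Valiant \cite{KV}. Bai and Yao \cite{BY} treated spikes with a general bulk. The diagonal action of sampling on the coefficients of a characteristic polynomial is an instance of the finite free convolution of Marcus, Spielman and Srivastava \cite{MSS}; see Marcus \cite{Ma} for pairs of matrices.

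For two samples, Zheng, Bai and Yao \cite{ZBY} described the limiting spectral distribution (LSD) of $\mathbf F$, and Wang and Yao \cite{WY} found the phase transition when the non-spiked roots of (\ref{model}) equal one. Our starting point is the paper of Jiang, Hu and Hou \cite{JHH}. They allowed a general bulk, characterized the support of the LSD, and estimated a distant spike by inserting a sample outlier and an estimated Stieltjes transform into an inversion formula. The corresponding central limit theorem is in \cite{JHBL}. Their formula applies outside the support. Inside it, the Stieltjes transform has two boundary values. We show that the corrected roots are distributed as the value of the same formula at a uniformly random point between these two values.

The closest problem in probability is the conjecture of Hall and Ho \cite{HH} that the heat operator, which removes the bias caused by additive Gaussian noise, turns the characteristic polynomial of a GUE matrix into one whose zeros obey the circular law. Analogues are known for polynomials with independent coefficients \cite{HHJK} or independent roots \cite{Ja}. Assiotis \cite{As} proved two families of cases for Gaussian ensembles. Hall and Vu \cite{HV} treated limiting zero distributions with a Lipschitz Cauchy transform, which excludes measures on the line. To our knowledge, these works do not cover non-Gaussian Hermitian matrices. For real zeros the answer is not determined by their limiting distribution: the Hermite polynomial has semicircular zeros and is mapped to $z^p$ \cite{HH}. One has to exclude exponentially strong cancellation in a polynomial of very high degree in the data. It is not the determinant of a matrix with independent entries, so the methods used for the circular law \cite{TV} do not apply directly.

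This paper makes four contributions, all for real i.i.d.\ entries and, in the Fisher case, under Assumptions \ref{A1}--\ref{A3} below. First, we prove an anti-concentration theorem for the whole characteristic polynomial. It needs neither a density nor more than two moments. Second, we deduce the limit in probability of the distribution of the corrected roots, and show that its support extends the criterion of \cite{JHH} to the complex plane. Third, under four moments and with finitely many fixed spikes, the roots away from this support estimate exactly the distant spikes. Fourth, we obtain the semicircle-to-circle law, in probability, for Wigner matrices with finite variance.

Section \ref{Lim} states the main results and Section \ref{Est} treats the spikes. Section \ref{Ex} contains examples and the application to Wigner matrices. All proofs are in the Supplement.

\section{The limits of the corrected eigenvalues for a generalized Fisher matrix}\label{Lim}

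Let $\mathbf X$ be $p\times n_1$, let $\mathbf Y$ be $p\times n_2$, and put
\[
\mathbf S_1=\frac1{n_1}\Sig_1^{1/2}\mathbf X\mathbf X^\top\Sig_1^{1/2},\qquad
\mathbf S_2=\frac1{n_2}\Sig_2^{1/2}\mathbf Y\mathbf Y^\top\Sig_2^{1/2}.
\]
Write $\lambda_{p,j}$ for the eigenvalues of $\mathbf F=\mathbf S_1\mathbf S_2^{-1}$ and $\beta_{p,j}$ for those of $\Sig_1\Sig_2^{-1}$. The support of a measure $\mu$ is denoted by $\cG_\mu$.

\begin{ass}\label{A1}
$\mathbf X$ and $\mathbf Y$ are corners of two independent infinite arrays. Each array has real i.i.d.\ entries with mean $0$ and variance $1$.
\end{ass}

\begin{ass}\label{A2}
$\Sig_1$ and $\Sig_2$ are nonrandom and positive definite. The $\beta_{p,j}$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.
\end{ass}

\begin{ass}\label{A3}
$p/n_i\to c_i\in(0,1)$ for $i=1,2$.
\end{ass}

Almost surely, $\mathbf S_2$ is then invertible for large $p$ and $\mathbf F$ has an LSD $F^{\mathbf c,H}$. Its Stieltjes transform $m(z)=\int(t-z)^{-1}\md F^{\mathbf c,H}(t)$ extends continuously from $\CC^+$ to the real axis \cite{Si,SC}. With $e_k$ the elementary symmetric polynomials, define
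\begin{equation}\label{Q}
Q(\alpha)=\sum_{k=0}^p(-1)^k\Big(\prod_{i=1}^k\frac{1-(p-i)/n_2}{1-(i-1)/n_1}\Big)e_k(\lambda_{p,1},\dots,\lambda_{p,p})\,\alpha^{p-k}.
\end{equation}

\begin{prop}\label{unb}
Under Assumptions \ref{A1} and \ref{A2}, if $p\le\min(n_1,n_2)$, then $\det(\mathbf S_2)Q(\alpha)$ is a polynomial in the data and
\[
\EE[\det(\mathbf S_2)Q(\alpha)]=\EE[\det\mathbf S_2]\prod_{j=1}^p(\alpha-\beta_{p,j}).
\]
\end{prop}

We call the zeros $\hat\beta_{p,1},\dots,\hat\beta_{p,p}\in\CC$ of $Q$ the \emph{corrected eigenvalues}. Let $\lambda$ have law $F^{\mathbf c,H}$ and let $\upsilon$ be independent of $\lambda$ and uniform on $[-1,1]$. Denote by $\nu$ the law of
\begin{equation}\label{nu}
\frac{\lambda(1+c_2\lambda\mathfrak m)}{1-c_1-c_1\lambda\mathfrak m},
\qquad \mathfrak m=\Re m(\lambda)+i\upsilon\,\Im m(\lambda).
\end{equation}

\begin{thm}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, $p^{-1}\sum_j\delta_{\hat\beta_{p,j}}\to\nu$ weakly in probability.
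\end{thm}

\begin{rmk}
For $\lambda$ outside the support of $F^{\mathbf c,H}$, expression (\ref{nu}) is the inversion formula on which the spike estimator of \cite{JHH} is based.
\end{rmk}

To describe the support of $\nu$, put
\[
\mathbf M(\alpha)=\int\frac1{|t-\alpha|^2}
\begin{pmatrix}c_1t^2&\sqrt{c_1c_2}\,t|\alpha|\\ \sqrt{c_1c_2}\,t|\alpha|&c_2|\alpha|^2\end{pmatrix}\md H(t),
\]
with operator norm $\infty$ if the integral diverges, and
\[
D=\{\alpha\in\CC:\|\mathbf M(\alpha)\|>1\},\qquad
\Omega=\{\alpha\in\CC\setminus\cG_H:\|\mathbf M(\alpha)\|<1\}.
\]
Recall from \cite{JHH} the function
\[
\psi(\alpha)=\alpha\,\frac{1-c_1\int t(t-\alpha)^{-1}\md H(t)}{1+c_2\int\alpha(t-\alpha)^{-1}\md H(t)} .
\]
Write $U_\mu(z)=\int\log|z-t|\md\mu(t)$ and $\gamma_i=1/c_i$. For $r,s\ge0$ let
\[
\Phi_\alpha(r,s)=\int\log\big(|t-\alpha|^2+(rt+s|\alpha|)^2\big)\md H(t)-\gamma_1\log(1+r^2)-\gamma_2\log(1+s^2).
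\]

\begin{thm}\label{supp}
Let $H$ have compact support in $(0,\infty)$ and let $c_1,c_2\in(0,1)$.
\begin{enumerate}
\item[{\rm(i)}] $D$ is open and bounded, $\nu$ has a planar density, $\nu(D)=1$ and $\cG_\nu=\overline D$.
\item[{\rm(ii)}] $\CC\setminus\overline D=\Omega\supset(-\infty,0]$. A real $\alpha\notin\cG_H$ lies in $\Omega$ if and only if $\psi(\alpha)$ is defined and $\psi'(\alpha)>0$.
\item[{\rm(iii)}] $U_\nu(\alpha)=\frac12\max_{r,s\ge0}\Phi_\alpha(r,s)$. This function is continuous, exceeds $U_H$ on $D$ and equals $U_H$ elsewhere.
\end{enumerate}
\end{thm}

The universality in Theorem \ref{main} comes from the next result. Let $\mathcal P_p$ be the space of complex polynomials of degree at most $p$. For a compactly supported probability measure $\mu$ with continuous potential, put
\[
\|f\|_\mu=\sup_{z\in\CC}|f(z)|e^{-pU_\mu(z)},\qquad f\in\mathcal P_p .
\]
A \emph{Wigner matrix} here is $p^{-1/2}$ times a real symmetric $p\times p$ matrix with independent entries on and above the diagonal. Those above the diagonal have a fixed common law with mean $0$ and variance $1$. Those on it have a fixed common law with finite, possibly zero, variance.

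\begin{thm}\label{gen}
Let $P$ be the monic characteristic polynomial of $\mathbf F$ under Assumptions \ref{A1}--\ref{A3}, or of a Wigner matrix, and let $\mu$ be the LSD. Let $\delta>0$ and let $\mathcal E_p\subset\mathcal P_p$ be nonrandom linear subspaces of codimension at least $\delta p$. Then, for the norm $\|\cdot\|_\mu$,
\[
p^{-1}\log\dist(P,\mathcal E_p)\to0\quad\text{in probability.}
\]
\end{thm}

\begin{rmk}
Some condition on the codimension is needed for discrete entries. For a Wigner matrix of signs with zero diagonal, the three leading coefficients of $P$ are nonrandom.
\end{rmk}

\section{Estimators of the distant spikes and of spectral functionals}\label{Est}

\begin{ass}\label{A4}
Both arrays have finite fourth moments. The population spectrum contains fixed spikes $\alpha_1,\dots,\alpha_K\notin\cG_H$ with fixed multiplicities $m_1,\dots,m_K$. The largest distance from the other $\beta_{p,j}$ to $\cG_H$ tends to $0$.
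\end{ass}

As in \cite{JHH}, a spike is \emph{distant} if $\psi'(\alpha_k)>0$. By Theorem \ref{supp}, this means $\alpha_k\notin\overline D$.

\begin{thm}\label{spike}
Under Assumptions \ref{A1}--\ref{A4}, the following holds almost surely. For every sufficiently small $\varepsilon>0$ and all large $p$, exactly $m_k$ corrected eigenvalues lie within $\varepsilon$ of each distant spike $\alpha_k$, and all others lie within $\varepsilon$ of $\overline D$.
\end{thm}

The spikes may lie above, below or between components of the bulk. Computing the corrected eigenvalues requires neither $H$, nor the ranks of the spikes, nor a window for estimating $m$.

\begin{cor}\label{cor}
Let Assumptions \ref{A1}--\ref{A4} hold.
\begin{enumerate}
\item[{\rm(i)}] Fix $r>0$ smaller than the distance from every distant spike to $\overline D$. Call a corrected eigenvalue isolated if fewer than $\sqrt p$ others lie within $r$ of it. With probability tending to one, the isolated ones are exactly those that Theorem \ref{spike} assigns to the distant spikes.
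\item[{\rm(ii)}] If $f$ is holomorphic on $\CC\setminus(-\infty,0]$, then $p^{-1}\sum_jf(\hat\beta_{p,j})\to\int f\md H$ in probability.
\end{enumerate}
\end{cor}

Part (ii) includes $f=\log^2$, which gives the normalized squared Riemannian distance between $\Sig_1$ and $\Sig_2$. Contour integral estimators of such functionals were obtained in \cite{CTZM}.

\section{Examples and an application to Wigner matrices}\label{Ex}

If $H=\delta_1$, then $\|\mathbf M(\alpha)\|=(c_1+c_2|\alpha|^2)/|1-\alpha|^2$. So $D$ is the disc
\[
\Big|\alpha-\frac1{1-c_2}\Big|<\frac{\sqrt{c_1+c_2-c_1c_2}}{1-c_2},
\]
whose real diameter is the subcritical interval of \cite{WY}.

The simulation design of \cite{JHH} has $H=(\delta_1+\delta_2)/2$, $c_1=1/2$ and $c_2=1/4$. At its spikes $10$, $7.5$, $0.2$ and $0.1$, the trace of $\mathbf M$ is about $0.37$, $0.44$, $0.71$ and $0.59$. All four are therefore recovered by Theorem \ref{spike}.

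Theorem \ref{gen} is not tied to the correction (\ref{Q}). For the heat operator it gives the following.

\begin{thm}\label{heat}
Let $P$ be the characteristic polynomial of a Wigner matrix as in Section \ref{Lim}, and let $0<t<2$. The empirical distribution of the zeros of $\exp\{\frac t{2p}\frac{\mathrm d^2}{\mathrm dz^2}\}P$ converges weakly in probability to the uniform law on the centered ellipse with horizontal semi-axis $2-t$ and vertical semi-axis $t$. For $t=1$ this is the circular law.
\end{thm}

Hall and Ho \cite{HH} conjectured this limit, with almost sure convergence, for the GUE.

\section{Conclusion}\label{Con}

Exact removal of the bias recovers the distant spikes and the analytic functionals of the population spectrum. The other roots spread over the complex subcritical region, according to a law that does not depend on the distribution of the entries. Unlike \cite{JHH}, we require $c_1<1$, bounded spikes and real entries. The correction (\ref{Q}) is not defined for $n_1<p$. Almost sure convergence in Theorems \ref{main} and \ref{heat}, and rates of convergence, are not proved here.

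\newpage
\begin{center}{\bf Supplement}\end{center}
\renewcommand\thesection{\Alph{section}}
\setcounter{section}{0}

Below, $c$ and $C$ are positive constants that may change, and ``w.h.p.''\ means with probability tending to one. We use two facts about $\|\cdot\|_\mu$.
\begin{enumerate}
\item[(N1)] The supremum may be restricted to $\cG_\mu$. This is the maximum principle for $p^{-1}\log|f|-U_\mu$, which is subharmonic off $\cG_\mu$ and bounded above at infinity.
\item[(N2)] Let $f_p\in\mathcal P_p$ be monic with zeros $z_j$. If $p^{-1}\sum\delta_{z_j}\to\mu$ weakly and $\sum|z_j|=O(p)$, then $\|f_p\|_\mu\le e^{o(p)}$.
\end{enumerate}
For (N2), bound $\log|z-z_j|$ by $\log\max(|z-z_j|,\varrho)$. The averages converge uniformly on $\cG_\mu$ to $\int\log\max(|z-t|,\varrho)\md\mu(t)$. By Dini's theorem this decreases uniformly to $U_\mu$ as $\varrho\downarrow0$.

\section{Proof of Proposition \ref{unb}}\label{SA}

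Let $\mathbf W_i=n_i\mathbf S_i$. By the Cauchy--Binet formula,
\[
\det(\kappa\mathbf W_2-\mathbf W_1)=\sum_k(-1)^ka_k\kappa^{p-k},
\]
where $a_k$ is the sum of the squared determinants formed from $k$ observations of the first sample and $p-k$ of the second.

After a linear change of coordinates, $\Sig_2=\mathbf I$ and $\Sig_1=\operatorname{diag}(\beta_{p,j})$. The observations are independent and have uncorrelated coordinates. Hence only pairs of equal permutations contribute to the mean of a squared determinant, which is $k!(p-k)!\,e_k(\beta)$. In falling factorials,
\[
\EE a_k=(n_1)_k(n_2)_{p-k}\,e_k(\beta).
\]
Since $a_k/a_0=(n_1/n_2)^ke_k(\lambda)$, definition (\ref{Q}) reads
\begin{equation}\label{sym}
\frac{a_0}{(n_2)_p}\,Q(\alpha)=\sum_k(-1)^k\frac{a_k}{(n_1)_k(n_2)_{p-k}}\,\alpha^{p-k}.
\end{equation}
Taking expectations proves the proposition. \qed

We record two representations. Put $N=n_1+n_2-p$ and define $\cT$ on $\mathcal P_p$ by $\cT z^j=\binom N{n_1}\binom N{n_1-p+j}^{-1}z^j$. Then $Q=\cT P$, where $P$ is the characteristic polynomial of $(n_1/n_2)\mathbf F$. Checking on monomials, by the beta integral and the binomial theorem, gives
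\begin{align}
\cT f(\alpha)&=(N+1)\binom N{n_1}\int_0^\infty\frac{f(\alpha u)\,u^{n_1-p}}{(1+u)^{N+2}}\md u\label{T1}\\
&=(N+1)\binom N{n_1}\alpha^{n_2+1}\int_0^\infty\frac{f(\kappa)\,\kappa^{n_1-p}}{(\kappa+\alpha)^{N+2}}\md\kappa,\label{T2}\\
\cT^{-1}f(\kappa)&=\binom N{n_1}^{-1}\frac1{2\pi i}\oint\frac{f(\alpha)(\kappa+\alpha)^N}{\kappa^{n_1-p}\alpha^{n_2+1}}\md\alpha.\label{T3}
\end{align}
In (\ref{T2}), $\alpha\notin(-\infty,0]$. In (\ref{T3}), the contour winds once around $0$.

\section{Proof of Theorem \ref{gen}}\label{SB}

We use Tikhomirov's theorem \cite{Ti}: for a nondegenerate real law and $\delta_0>1$ there is $c>0$ such that an $n\times k$ matrix with i.i.d.\ entries of this law, with $n\ge\delta_0k$ and $n$ large, satisfies
\begin{equation}\label{Tik}
\PP(s_{\min}\le c\sqrt n)\le e^{-cn}.
\end{equation}

\begin{lem}\label{sb}
Let $x$ have i.i.d.\ coordinates with a fixed nondegenerate real law of finite variance.
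\begin{enumerate}
\item[{\rm(a)}] For every nonzero matrix $A\ge0$ and every vector $h$,
\[
\PP\big((x+h)^\top A(x+h)\le c\tr A\big)\le C\|A\|/\tr A .
\]
\item[{\rm(b)}] For $v\ne0$ and $\tau>0$, $\PP(|v^\top x|\le\tau)\le C(\tau+\|v\|_\infty)/\|v\|$.
\item[{\rm(c)}] Fix $K$. Uniformly over real symmetric $p\times p$ matrices with $\|A\|\le K$ and $\sum_{a\ne b}A_{ab}^2\ge p/K$, we have $\sup_t\PP(|x^\top Ax-t|\le1)\to0$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} (a) Choose $K_0$ such that $x_1$ has variance $\sigma^2>0$ given $|x_1|\le K_0$, and let $S=\{a:|x_a|\le K_0\}$. The sum $\sum_{a\in S}A_{aa}$ has mean $\PP(|x_1|\le K_0)\tr A$ and variance at most $\|A\|\tr A$. Given $S$ and the coordinates outside $S$, write $x+h=x'+h'$, where $h'$ is fixed and $x'$ is supported on $S$ with bounded, centered, independent coordinates. The quadratic form has conditional mean $q=\sigma^2\sum_{a\in S}A_{aa}+h'^\top Ah'$. Its conditional variance is at most $C(\|A_{SS}\|_F^2+\|Ah'\|^2)\le C\|A\|q$. Apply Chebyshev's inequality twice.

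(b) This is the Kolmogorov--Rogozin inequality \cite{Ro}.

(c) We decouple as in \cite{CTV}. Choose a partition $S,T$ of the indices with $\|A_{ST}\|_F^2\ge p/(4K)$; a random partition achieves this on average. Let $\xi$ be the difference of $x$ and an independent copy. Two applications of the Cauchy--Schwarz inequality give
\[
\PP(|x^\top Ax-t|\le1)^4\le\PP(|\xi_S^\top g|\le2),\qquad g=A_{ST}\xi_T .
\]
By (a), $\|g\|^2\ge cp$ w.h.p. Truncate the symmetric coordinates of $\xi$ at a fixed level, writing $\xi=\xi'+\xi''$ with $\xi'$ bounded. Then $\EE\|A_{ST}\xi'_T\|_4^4=O(p)$ and $\EE\|A_{ST}\xi''_T\|^2\le K^2p\,\EE(\xi_1'')^2$. The level is arbitrary, so $\|g\|_\infty=o_P(\sqrt p)$. Now apply (b) to $\xi_S$. \qed

\medskip
We treat the Fisher matrix first. Let $n=n_1$ and let $R>0$ be defined by $R^2=\Sig_1^{1/2}\mathbf S_2^{-1}\Sig_1^{1/2}$. Then $P$ is the characteristic polynomial of
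\[
B=ZZ^\top=\sum_{i=1}^nz_iz_i^\top,\qquad Z=R\mathbf X/\sqrt n .
\]
By (\ref{Tik}) and the law of large numbers, almost surely for large $p$,
\begin{equation}\label{Rb}
\|R\|\le C,\qquad \tr R^{-2}\le Cp .
\end{equation}
We condition on $\mathbf Y$, so that $R$ is nonrandom. Since $\tr B=O(p)$, (N2) gives the upper bound $\dist(P,\mathcal E_p)\le\|P\|_\mu\le e^{o(p)}$.

For the lower bound, fix a compact interval $\mathcal I\subset(0,\infty)$ with $\cG_\mu$ in its interior. Let $\kappa_1\ge\dots\ge\kappa_p$ be the eigenvalues of $B$. Let $u_j$ be orthonormal eigenvectors, chosen as measurable functions of $B$, and put $v_j=Ru_j$. Since $\|Ru_j\|\,\|R^{-1}u_j\|\ge1$,
\begin{equation}\label{vb}
\sum_j\|v_j\|^{-2}\le Cp,\qquad\text{and so}\quad\min_j\|v_j\|\ge cp^{-1/2}.
\end{equation}
Steps 1--3 also apply after deleting a bounded number of columns of $Z$.

\medskip\noindent\emph{Step 1: delocalization and close pairs.}
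We claim that for $p^{-1/4}\le\eta\le1$,
\begin{equation}\label{del}
\EE\sum_{\kappa_j\in\mathcal I}\|v_j\|_4^4\le Cp\eta,\qquad
\EE\sum_{\kappa_j\in\mathcal I,\ |\kappa_l-\kappa_j|\le\eta}\|v_j\|^2\|v_l\|^2\le Cp^2\eta .
\end{equation}
Let $z=t+i\eta$ with $t\in\mathcal I$, let $G=(B-z)^{-1}$, and let $r_a$ be the $a$th column of $R$. Put
\[
g_a=\Im\,r_a^\top Gr_a=\sum_j\frac{\eta\,v_j(a)^2}{|\kappa_j-z|^2},\qquad
y=\frac1p\Im\tr(zG)=\frac1p\sum_j\frac{\eta\kappa_j}{|\kappa_j-z|^2}.
\]
Then $g_a\le C/\eta$. Separating the terms with $\kappa_j<t/2$ gives $p^{-1}\sum_ag_a\le C(y+\eta)$.

Let $\Pi$ be the orthogonal projection onto $r_a^\perp$. The matrix $Z'=\Pi Z$ does not depend on the $a$th row $x^\top$ of $\mathbf X$. Moreover $\zeta:=Z^\top r_a/\|r_a\|=\|r_a\|(x+h)/\sqrt n$, where $h$ depends only on the other rows. The Schur complement formula gives
\[
r_a^\top Gr_a=-\frac{\|r_a\|^2}{z+z\,\zeta^\top(Z'^\top Z'-z)^{-1}\zeta}.
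\]
Consequently
\[
g_a\le\frac n{(x+h)^\top A(x+h)},\qquad A=\Im\big[z(Z'^\top Z'-z)^{-1}\big]\ge0 .
\]
Here $\|A\|\le C/\eta$. Also $|\tr A-py|\le C/\eta$, because $Z^\top Z-Z'^\top Z'=\zeta\zeta^\top$.

Call $a$ bad if $\tr A\ge p\eta/2$ and the event in Lemma \ref{sb}(a) occurs. This has probability at most $C/(p\eta^2)$. If $a$ is not bad, then $g_a\le C/(y+\eta)$. Indeed, this is trivial for $y<\eta$, and for $y\ge\eta$ we have $\tr A\ge py/2$ when $p$ is large. Therefore
\begin{equation}\label{g2}
\EE\,p^{-1}\sum_ag_a^2\le C+C/(p\eta^4)\le C .
\end{equation}
If $\kappa_j\in\mathcal I$ and $|\kappa_l-\kappa_j|\le\eta$, then $\int_{\mathcal I}\eta^2|\kappa_j-z|^{-2}|\kappa_l-z|^{-2}\md t\ge c/\eta$. Integrating (\ref{g2}) over $\mathcal I$ and keeping the terms $l=j$ gives the first bound in (\ref{del}). The second follows in the same way from $(p^{-1}\sum_ag_a)^2\le p^{-1}\sum_ag_a^2$.

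\medskip\noindent\emph{Step 2: all but $o_P(p)$ gaps $\kappa_j-\kappa_{j+1}$ are at least $p^{-4}$.}
The use of minors follows \cite{NTV}. The expected number of eigenvalues outside $\mathcal I$ is $o(p)$. By (\ref{vb}), (\ref{del}) with $\eta=p^{-1/4}$, and the Cauchy--Schwarz inequality,
\[
\EE\sum_j\|v_j\|_\infty/\|v_j\|=o(p).
\]
Let $\kappa_j^{(i)},u_j^{(i)}$ be the eigenvalues and eigenvectors of $B-z_iz_i^\top$, which is independent of $z_i$. Put
\[
\mathcal N_j=\{i:|z_i^\top u_j^{(i)}|\le p^{-2}\}.
\]
Apply the preceding estimate and (\ref{vb}) to $B-z_iz_i^\top$. Lemma \ref{sb}(b) then gives $\EE\sum_j|\mathcal N_j|=o(pn)$. So for fixed $\omega>0$, all but $o_P(p)$ indices satisfy $|\mathcal N_j|\le\omega n$.

Take $\omega$ small. By (\ref{Tik}) and a union bound, w.h.p.\ every matrix obtained by deleting at most $\omega n$ columns of $\mathbf X$ has $s_{\min}\ge c\sqrt n$. If $|\mathcal N_j|\le\omega n$, it follows that $\sum_{i\notin\mathcal N_j}(z_i^\top u_j)^2\ge c\|v_j\|^2\ge c/p$. Some $i\notin\mathcal N_j$ therefore has $|z_i^\top u_j|\ge c/p$. By interlacing,
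\[
\kappa_j-\kappa_{j+1}\ge(\kappa_j-\kappa_j^{(i)})\,|u_j^\top u_j^{(i)}|=|z_i^\top u_j|\,|z_i^\top u_j^{(i)}|\ge cp^{-3}.
\]

\medskip\noindent\emph{Step 3: a well-conditioned family of polynomials.}
Fix $\varepsilon>0$. By (\ref{Rb}) and (\ref{vb}), there is a constant $L$ such that at most $\delta p/20$ of the norms $\|v_j\|$, and at most $\delta p/20$ eigenvalues of $R$, are below $1/L$. Put $P_j(\kappa)=\prod_{l\ne j}(\kappa-\kappa_l)$. We claim that w.h.p.\ there is a set $J$, with $|J^c|\le\delta p/10$ and $\kappa_j\in\mathcal I$ for $j\in J$, such that
\begin{equation}\label{cond}
\max_{j\in J}|d_j|\le e^{\varepsilon p}\Big\|\sum_{j\in J}d_jP_j\Big\|_\mu\qquad\text{for all }d\in\CC^J .
\end{equation}
Let $J_1$ consist of the $j<p$ with $\kappa_j\in\mathcal I$, $\|v_j\|\ge1/L$ and $\kappa_j-\kappa_{j+1}\ge p^{-4}$. Let $\varrho=\varrho_p\to0$ so slowly that, uniformly in $t\in\mathcal I$,
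\begin{equation}\label{slow}
\frac1p\sum_l\log\max(|t-\kappa_l|,\varrho)\ge\int\log\max(|t-s|,\varrho)\md\mu(s)-o_P(1).
\end{equation}
Set $\Delta_j=\sum_{l\in J_1\setminus\{j\}}\log^+(\varrho/|\kappa_j-\kappa_l|)$. By (\ref{del}),
\[
\EE\sum_{j\in J_1}\Delta_j\le CL^4p^2\int_{p^{-4}}^{\varrho}\max(\eta,p^{-1/4})\frac{\mathrm d\eta}\eta=o(p^2).
\]
Together with Step 2, this shows that $J=\{j\in J_1:\Delta_j\le\varepsilon p/2\}$ has the required size w.h.p.

Write $f=\sum_{j\in J}d_jP_j=f_1\prod_{l\notin J_1}(\kappa-\kappa_l)$. For $j\in J$ we have $f_1(\kappa_j)=d_j\prod_{l\in J_1\setminus\{j\}}(\kappa_j-\kappa_l)$. By subharmonicity of $\log|f_1|$, the mean of $\log|f|$ on the circle $|\kappa-\kappa_j|=\varrho$ is at least
\[
\log|d_j|+\sum_l\log\max(|\kappa_j-\kappa_l|,\varrho)-\Delta_j .
\]
It is at most $\log\|f\|_\mu+p\int\log\max(|\kappa_j-s|,\varrho)\md\mu(s)$. Now (\ref{slow}) gives (\ref{cond}).

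\medskip\noindent\emph{Step 4: the last observation.}
Apply Steps 1--3 to $B_0=B-z_nz_n^\top$. From now on $u_j,v_j,P_j$ and $J$ refer to $B_0$, and $P_0$ is its characteristic polynomial. If $x$ is the last column of $\mathbf X$, then
\begin{equation}\label{last}
P=P_0-n^{-1}\sum_j(v_j^\top x)^2P_j .
\end{equation}
Condition on $B_0$. We may assume (\ref{cond}) and, by (\ref{del}), that $\sum_{j\in J}\|v_j\|_4^4\le p^{7/8}$.

By (\ref{cond}) and the Hahn--Banach theorem, there are functionals $\ell_j$ on $\mathcal P_p$ with $\|\ell_j\|\le e^{\varepsilon p}$ and $\ell_j(P_l)=\delta_{jl}$ for $j,l\in J$. For $b\in\CC^J$ put $\ell_b=\sum b_j\ell_j$. Impose three sets of linear conditions on $b$.
\begin{enumerate}
\item $\ell_b$ vanishes on $\mathcal E_p$. This gives at most $p+1-\delta p$ conditions.
\item $\ell_b(P_l)=0$ for $l\notin J$. This gives at most $\delta p/10$ conditions.
\item $b$ is orthogonal to the right singular vectors of the matrix $(v_j(a)^2)_{a\le p,\,j\in J}$ whose singular values exceed $p^{-1/32}$. Its squared Frobenius norm is at most $p^{7/8}$, so this gives at most $p^{15/16}$ conditions.
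\end{enumerate}
For large $p$ the solution space has dimension at least $\delta p/2$. Let $b$ be an extreme point of its intersection with $\{\|b\|_\infty\le1\}$. At least $\delta p/2$ coordinates of $b$ have modulus one. Otherwise some nonzero solution would vanish on all such coordinates, and $b$ would not be extreme. Replacing $b$ by $ib$ if necessary, we have $\|\Re b\|^2\ge\delta p/4$.

Put $A_0=\sum_{j\in J}(\Re b_j)u_ju_j^\top$ and $A=RA_0R$. Then $\|A_0\|\le1$ and $\|A\|\le C$. By the third condition, $\sum_aA_{aa}^2\le p^{15/16}$. If $\Pi$ is the spectral projection of $R$ for $[1/L,\infty)$, then
\[
\|A\|_F^2\ge L^{-4}\|\Pi A_0\Pi\|_F^2\ge L^{-4}\big(\delta p/4-2\delta p/20\big).
\]
So Lemma \ref{sb}(c) applies to $A$. By (\ref{last}), $\Re\ell_b(P)=\Re\ell_b(P_0)-x^\top Ax/n$, and hence $|\ell_b(P)|\ge1/n$ w.h.p. Therefore
\[
\dist(P,\mathcal E_p)\ge|\ell_b(P)|/\|\ell_b\|\ge e^{-\varepsilon p}/(np)\qquad\text{w.h.p.}
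\]
Since $\varepsilon$ is arbitrary, the Fisher case is proved.

\medskip\noindent\emph{The Wigner case.}
Let $B$ be the Wigner matrix, and take $R=\mathbf I$, $n=p$ and $\mathcal I=[-3,3]$. We have $\tr B^2\le Cp$ w.h.p., which gives the upper bound by (N2). Let $B^{(i)}$ be the minor without row and column $i$, and let $z_i$ be the $i$th column without its diagonal entry.

In Step 1 take $y=p^{-1}\Im\tr G$ and $A=\Im(B^{(a)}-z)^{-1}$. The Schur complement formula gives $g_a\le1/(z_a^\top Az_a)$. The rest of that step is unchanged.

In Step 2 use the eigenvectors of $B^{(i)}$. The eigenvalue equation and interlacing give
\[
\kappa_j-\kappa_{j+1}\ge|u_j(i)|\,|z_i^\top u_j^{(i)}|.
\]
For small $\omega$, (\ref{Tik}) and a union bound show that w.h.p.\ $s_{\min}(B_{S^cS})\ge c$ for all $S$ with $|S|=\lfloor\omega p\rfloor$. A unit eigenvector $u$ with eigenvalue $\kappa$ satisfies $B_{S^cS}u_S=(\kappa-B_{S^cS^c})u_{S^c}$. Since $\|B\|\le C\sqrt p$, we get $\|u_{S^c}\|\ge cp^{-1/2}$. Taking $S\supset\mathcal N_j$ yields an index $i\notin\mathcal N_j$ with $|u_j(i)|\ge c/p$, as needed.

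Step 3 is unchanged. In Step 4 take $B_0=B^{(p)}$, condition also on $B_{pp}$, and replace $P_0$ in (\ref{last}) by $(\kappa-B_{pp})P_0$. \qed

\section{Proof of Theorem \ref{supp}}\label{SC}

The arcs constructed below play the role that vertical segments play in the additive problems of \cite{Bi,HZ}. In the rest of the Supplement, except in the proof of Theorem \ref{heat} and in Lemma \ref{transfer}, $\mu$ is the LSD of $(n_1/n_2)\mathbf F$ and $\rho$ is its density. Put $\gamma=\gamma_1+\gamma_2-1$, $\theta_K(z)=\int z(z-t)^{-1}\md K(t)$, and
\[
w(\kappa)=\kappa\,\frac{\gamma_2-\theta_\mu(\kappa)}{\gamma_1-1+\theta_\mu(\kappa)},\qquad
\Psi(\alpha)=\alpha\,\frac{\gamma_1-1+\theta_H(\alpha)}{\gamma_2-\theta_H(\alpha)}=\frac{c_2}{c_1}\psi(\alpha).
\]

\medskip\noindent\emph{Step 1: the function $w$.}
Let $K$ be a population LSD with compact support in $(0,\infty)$, and let $c<1$. By \cite{Si,SC}, the LSD $K_c$ of the sample covariance matrix has compact support in $(0,\infty)$, and its Stieltjes transform is continuous up to the real axis. For $z\in\CC^+$ there is exactly one $\omega\in\CC^+$ with $z=\omega(1-c+c\theta_K(\omega))$, and $\theta_{K_c}(z)=\theta_K(\omega)$.

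Apply this first to $R^{-2}=\Sig_1^{-1/2}\mathbf S_2\Sig_1^{-1/2}$, whose population eigenvalues are $1/\beta_{p,j}$, and then to $B$. Inverting a measure replaces $\theta(z)$ by $1-\theta(1/z)$. We obtain that, for $\kappa\in\CC^+$,
\begin{equation}\label{sub}
w(\kappa)\text{ is the only solution in }\CC^+\text{ of }\Psi(\alpha)=\kappa,\qquad\theta_\mu(\kappa)=\theta_H(w(\kappa)).
\end{equation}
For uniqueness, note that the intermediate point $\alpha/(1-c_2\theta_H(\alpha))=\gamma_2(\alpha+\Psi(\alpha))/\gamma$ automatically lies in $\CC^+$.

Let $I_k=\int t^k|t-\alpha|^{-2}\md H$, $a=\gamma_1-I_2$ and $b=\gamma_2-|\alpha|^2I_0$. When these are finite, direct computation gives
\begin{gather}
\gamma_1-1+\theta_H(\alpha)=a+\bar\alpha I_1,\qquad\gamma_2-\theta_H(\alpha)=b+\alpha I_1,\label{ab}\\
\Im\Psi(\alpha)=\frac{ab-|\alpha|^2I_1^2}{|b+\alpha I_1|^2}\,\Im\alpha,\qquad ab-|\alpha|^2I_1^2=\gamma b-|b+\alpha I_1|^2.\label{im}
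\end{gather}
By Sylvester's criterion, $\|\mathbf M\|<1$ means $b>0$ and $ab>|\alpha|^2I_1^2$. By (\ref{im}), the second inequality implies the first. Hence $w(\CC^+)=\Omega\cap\CC^+$.

If $\|\mathbf M(\alpha)\|\le1$, the Cauchy--Schwarz inequality gives $|\theta_H|\le\sqrt{\gamma_2}$ and $|\theta_H-1|\le\sqrt{\gamma_1}$. So both expressions in (\ref{ab}) are bounded and have real parts bounded below by a positive constant. Dividing (\ref{im}) by $\Im\alpha$ and letting $\Im\alpha\to0$ now proves the statement about real $\alpha$ in (ii).

It also follows that $w$ extends continuously to $\kappa>0$. There $\|\mathbf M(w(\kappa))\|\le1$ by Fatou's lemma. The identities $\theta_\mu=\theta_H\circ w$ and $\Psi(w(\kappa))=\kappa$ persist, because $(t-w)^{-1}$ stays bounded in $L^2(H)$. For $\kappa>0$,
\begin{equation}\label{e}
\frac1{\kappa+w(\kappa)}=\frac1{\kappa+e(\kappa)}-i\,\frac{\pi\rho(\kappa)}\gamma,\qquad
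e(\kappa):=\kappa\,\frac{\gamma_2-\Re\theta_\mu(\kappa)}{\gamma_1-1+\Re\theta_\mu(\kappa)} .
\end{equation}
The function $e$ is continuous and $c\kappa\le e(\kappa)\le C\kappa$.

Finally, for $\kappa>0$ and $\omega\in\CC^+$, we have $\omega=w(\kappa)$ if and only if
\begin{equation}\label{star}
\int\frac{t(t+\kappa)}{|t-\omega|^2}\md H=\gamma_1,\qquad\int\frac{t+\kappa}{|t-\omega|^2}\md H=\frac{\gamma_2\kappa}{|\omega|^2}.
\end{equation}
Indeed, by (\ref{ab}) these equations are equivalent to $\Psi(\omega)=\kappa$. If they hold, the open mapping theorem gives $\omega_l\to\omega$ with $\Psi(\omega_l)\in\CC^+$. Then (\ref{sub}) and continuity give $\omega=w(\kappa)$.

\medskip\noindent\emph{Step 2: concavity.}
In the variables $u=(1+r^2)^{-1}$ and $v=(1+s^2)^{-1}$,
\begin{align*}
\Phi_\alpha={}&\int\log\Big(t^2v+|\alpha|^2u+2t|\alpha|\sqrt{u(1-u)v(1-v)}-2tuv\,\Re\alpha\Big)\md H\\
&+(\gamma_1-1)\log u+(\gamma_2-1)\log v .
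\end{align*}
Write $2u-1=\cos x$ and $2v-1=\cos y$ with $x,y\in(0,\pi)$. For $|\chi|\le1$, the Hessian of $\sqrt{u(1-u)v(1-v)}+\chi uv$ in $(u,v)$ has diagonal entries $-\sin y/\sin^3x$ and $-\sin x/\sin^3y$. Its determinant is
\[
\frac{1-(\cos x\cos y+\chi\sin x\sin y)^2}{\sin^2x\,\sin^2y}\ge0 .
\]
Since $\gamma_i>1$, the function $\Phi_\alpha$ is strictly concave on $(0,1]^2$, with negative definite Hessian in the interior. It tends to $-\infty$ as $uv\to0$, locally uniformly in $\alpha$. So it has a unique maximizer. For $\alpha\ne0$, this has either $r=s=0$ or $r,s>0$, because $\partial_r\Phi_\alpha(0,s)>0$ for $s>0$, and symmetrically.

When $I_0<\infty$, the derivative at $\epsilon=0$ along $(u,v)=(1-\epsilon r_0^2,1-\epsilon s_0^2)$ is
\[
\int\frac{(r_0t+s_0|\alpha|)^2}{|t-\alpha|^2}\md H-\gamma_1r_0^2-\gamma_2s_0^2 .
\]
When $I_0=\infty$, either $\Phi_\alpha(0,0)=-\infty$ or this derivative is $+\infty$ by Fatou's lemma. As $\mathbf M$ has nonnegative entries, the maximizer is $r=s=0$ exactly when $\alpha\notin D$. Thus $V:=\frac12\max\Phi_\alpha$ exceeds $U_H$ on $D$ and equals it elsewhere.

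The set $D$ is open by Fatou's lemma, and bounded because $\|\mathbf M\|\to c_2$ at infinity. On $(-\infty,0]$ we have $\tr\mathbf M\le\max(c_1,c_2)$, so this half-line lies in $\Omega$.

The function $V$ is the supremum over $r,s>0$ of continuous subharmonic functions of $\alpha$. Locally it is also the maximum of a jointly upper semicontinuous function over a compact set. Hence $V$ is continuous and subharmonic. Since $V=U_H$ near infinity, $V=U_{\tilde\nu}$ for a compactly supported probability measure $\tilde\nu$.

\medskip\noindent\emph{Step 3: a parametrization of $D$.}
Let
\[
C_0=\lim\frac1p\log\binom N{n_1}=\gamma\log\gamma-\gamma_1\log\gamma_1-(\gamma_2-1)\log(\gamma_2-1),
\]
\[
\Xi(\alpha,\kappa)=U_\mu(\kappa)+C_0+(\gamma_1-1)\log|\kappa|+\gamma_2\log|\alpha|-\gamma\log|\kappa+\alpha| .
\]
For $\kappa\notin\cG_\mu\cup\{0,-\alpha\}$, the Wirtinger derivative in $\kappa$ is given by
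\begin{equation}\label{dXi}
2\partial_\kappa\Xi(\alpha,\kappa)=\gamma\Big(\frac1{\kappa+w(\kappa)}-\frac1{\kappa+\alpha}\Big),
\end{equation}
and it extends continuously to $\cG_\mu\setminus\{-\alpha\}$ from each side. Both Wirtinger derivatives of $\Xi(\alpha,\kappa)-U_H(\alpha)$ vanish at $\alpha=w(\kappa)$. Using $w(\kappa)\sim\kappa(\gamma_2-1)/\gamma_1$ at infinity to evaluate the constant, we get
\begin{equation}\label{val}
\Xi(w(\kappa),\kappa)=U_H(w(\kappa))
\end{equation}
on $\CC^+$, and by continuity wherever $\rho(\kappa)>0$.

Let $\kappa>0$, $r\ge0$ and $\alpha,\omega\notin\{0,-\kappa\}$. Expanding in powers of $t+\kappa$ shows that
\begin{equation}\label{pen}
|t-\alpha|^2+r^2(t+\kappa)^2=(1+r^2)|t-\omega|^2\quad\text{for all real }t
\end{equation}
holds if and only if
\[
\Re\frac1{\kappa+\alpha}=\Re\frac1{\kappa+\omega},\qquad1+r^2=\frac{|\kappa+\alpha|^2}{|\kappa+\omega|^2}.
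\]
In that case put $s=r\kappa/|\alpha|$. Taking $t=0$ gives $(1+s^2)|\alpha|^2=(1+r^2)|\omega|^2$, and so
\begin{equation}\label{PhiXi}
\tfrac12\Phi_\alpha(r,s)=U_H(\omega)+\Xi(\alpha,\kappa)-\Xi(\omega,\kappa).
\end{equation}
If $r>0$, substitution also shows that $\nabla\Phi_\alpha(r,s)=0$ is exactly (\ref{star}).

Let $\alpha\in D$ have maximizer $(r,s)$, and put $\kappa=\kappa(\alpha)=s|\alpha|/r$. The left side of (\ref{pen}) is positive on the real line, so it defines a point $\omega\in\CC^+$. By (\ref{star}), $\omega=w(\kappa)$. By (\ref{e}),
\begin{equation}\label{par}
\frac1{\kappa+\alpha}=\frac1{\kappa+e(\kappa)}+iy,\qquad(\kappa,y)\in\mathcal O:=\{\kappa>0,\ |y|<\pi\rho(\kappa)/\gamma\}.
\end{equation}
Conversely, given $(\kappa,y)\in\mathcal O$, define $\alpha$ by (\ref{par}). Then $\alpha\ne0$, and (\ref{pen}) holds with $\omega=w(\kappa)$ and $r>0$. This gives an interior critical point of $\Phi_\alpha$, which must be the maximizer. So (\ref{par}) is a bijection from $D$ onto $\mathcal O$. It is smooth by the implicit function theorem, and its inverse is continuous.

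By (\ref{val}) and (\ref{PhiXi}), $V(\alpha)=\Xi(\alpha,\kappa(\alpha))$ on $D$. The derivative of $\Xi(\alpha,\cdot)$ along the real axis vanishes at $\kappa(\alpha)$, by (\ref{dXi}). Hence $2\partial V=\gamma_2/\alpha-\gamma/(\kappa+\alpha)$. Since $\mathrm d(\kappa+\alpha)/(\kappa+\alpha)$ is closed, on $D$ we have
\[
\tilde\nu=\frac1{2\pi i}\,\mathrm d(2\partial V\md\alpha)=\frac\gamma{2\pi i}\,\mathrm d\Big(\frac1{\kappa+\alpha}\Big)\wedge\mathrm d\kappa=\frac\gamma{2\pi}\,\mathrm dy\wedge\mathrm d\kappa .
\]
The last step uses that the form is real. By the change of variables formula, $\tilde\nu|_D$ is the image of the measure $\frac\gamma{2\pi}\md\kappa\md y$ on $\mathcal O$. Its mass is $\int\rho=1$, so $\tilde\nu$ has no other part, and its support is $\overline D$. Substituting $\kappa=c_2\lambda/c_1$ and $\theta_\mu(\kappa)=-\lambda m(\lambda)$ turns (\ref{par}) into (\ref{nu}). Thus $\tilde\nu=\nu$, which proves (i) and (iii).

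\medskip\noindent\emph{Step 4: the complement of $\overline D$.}
The set $\Omega$ is open and misses $D$, so it misses $\overline D$. Conversely, let $\alpha_0\notin\overline D$. Then $U_H=U_\nu$ is harmonic near $\alpha_0$, so $\alpha_0\notin\cG_H$. Suppose that $\|\mathbf M(\alpha_0)\|=1$. Choose $r\ge0$ and $\zeta\in\CC$ with $\gamma_1r^2+\gamma_2|\zeta|^2=1$ such that
\[
\int\Big|\frac{rt+\zeta\alpha}{t-\alpha}\Big|^2\md H(t)
\]
equals $1$ at $\alpha_0$. This subharmonic function is at most $\|\mathbf M(\alpha)\|\le1$ near $\alpha_0$, so it is constant there. Its Laplacian vanishes, so $(rt+\zeta\alpha)/(t-\alpha)$ is constant in $\alpha$ for $H$-almost every $t$. The constant is $r$. This gives $r^2=1$, which contradicts $\gamma_1r^2\le1$. Hence $\alpha_0\in\Omega$. \qed

\section{Proofs of Theorems \ref{main} and \ref{heat}}\label{SD}

\begin{lem}\label{transfer}
Let $P$ and $\mu$ be as in Theorem \ref{gen}. Let $\nu$ be any compactly supported probability measure with continuous potential, and let $D\subset\cG_\nu$ be open with $\nu(D)=1$. Let $\cT=\cT_p$ be nonrandom linear bijections from $(\mathcal P_p,\|\cdot\|_\mu)$ to $(\mathcal P_p,\|\cdot\|_\nu)$ with $\|\cT\|,\|\cT^{-1}\|\le e^{o(p)}$. Then the zero counting measure of $\cT P$, divided by $p$, converges weakly to $\nu$ in probability.
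\end{lem}

\noindent\emph{Proof.} Put $\phi_p=p^{-1}\log|\cT P|$. By (N2), $\phi_p\le U_\nu+o_P(1)$ uniformly on $\CC$.

There are nonrandom distinct points $a_1,\dots,a_p\in\cG_\nu$, with empirical measure tending to $\nu$, such that the polynomials $f_k(\alpha)=\prod_{l\ne k}(\alpha-a_l)$ satisfy
\[
p^{-1}\sum_k\big|p^{-1}\log|f_k(a_k)|-U_\nu(a_k)\big|\to0 .
\]
Indeed, independent samples from $\nu$ have these properties in probability, by the law of large numbers, since $\log|a-a'|$ is $\nu\otimes\nu$-integrable. By (N2), $\max_k\|f_k\|_\nu\le e^{o(p)}$.

Fix an open disc $\mathcal B\subset D$. For large $p$ there is a set $\mathcal K$ of at least $\nu(\mathcal B)p/2$ indices for which $a_k\in\mathcal B$ and, uniformly, $|f_k(a_k)|\ge e^{pU_\nu(a_k)-o(p)}$. The subspace $\mathcal E_p=\{f:\cT f(a_k)=0,\ k\in\mathcal K\}$ has codimension $|\mathcal K|$ and contains
\[
P-\sum_{k\in\mathcal K}\frac{\cT P(a_k)}{f_k(a_k)}\,\cT^{-1}f_k .
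\]
Hence $p^{-1}\log\dist(P,\mathcal E_p)\le\sup_{\mathcal B}(\phi_p-U_\nu)+o(1)$. By Theorem \ref{gen},
\begin{equation}\label{touch}
\sup_{\mathcal B}(\phi_p-U_\nu)\to0\quad\text{in probability.}
\end{equation}

Every subsequence has a further one along which the upper bound and (\ref{touch}), for all rational discs, hold almost surely. Along it, $(\phi_p)$ is relatively compact in $L^1_{\rm loc}$, and each limit is a subharmonic function $\phi\le U_\nu$ \cite[Theorem 4.1.9]{Ho}. If $\phi<U_\nu$ at a point of $D$, upper semicontinuity and Hartogs' lemma contradict (\ref{touch}) on a small disc. So $\phi=U_\nu$ on $D$. Taking Laplacians, the normalized zero counting measures converge vaguely to $\nu$ on $D$. Their masses are at most $1=\nu(D)$, so they converge weakly on $\CC$. \qed

\medskip\noindent\emph{Proof of Theorem \ref{main}.}
Theorem \ref{gen} applies to $(n_1/n_2)\mathbf F$, by rescaling $\Sig_1$. It remains to check the two norm bounds of Lemma \ref{transfer} for the operator of Section \ref{SA}.

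The function $e$ in (\ref{e}) is injective. If $\rho(\kappa)>0$, then $e(\kappa)$ is the point of $D$ corresponding to $(\kappa,0)$. If $\rho(\kappa)=0$, then $e(\kappa)=w(\kappa)\notin D$ and $\kappa=\Psi(e(\kappa))$. Being continuous and comparable to $\kappa$, $e$ is strictly increasing. So the circles $\Gamma_\kappa$ with diameters $[-\kappa,e(\kappa)]$ are strictly nested. The equation of $\Gamma_\kappa$ is $\Re(\kappa+\alpha)^{-1}=(\kappa+e(\kappa))^{-1}$.

By (\ref{dXi}), $\Xi(\alpha,\cdot)$ increases on the positive axis while $\alpha$ is outside $\Gamma_\kappa$, and decreases when $\alpha$ is inside. For $\alpha\in D$ its maximum is therefore at $\kappa(\alpha)$. By continuity,
\begin{equation}\label{G1}
\Xi(\alpha,\kappa)\le U_\nu(\alpha)\qquad(\alpha\in\overline D,\ \kappa>0).
\end{equation}
We also have
\begin{equation}\label{G2}
U_\nu(\alpha)\le\Xi(\alpha,\kappa)\qquad(\rho(\kappa)>0,\ \alpha\in\Gamma_\kappa).
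\end{equation}
For $\alpha\in D$ this is an equality, because $\kappa(\alpha)=\kappa$. For $\alpha\notin D$ with $\alpha\ne-\kappa$, (\ref{par}) gives $|\kappa+\alpha|\le|\kappa+w|$, where $w=w(\kappa)$. So (\ref{PhiXi}) applies to the pair $(w,\alpha)$ in place of $(\alpha,\omega)$. Since $w\notin D$,
\[
U_H(\alpha)+\Xi(w,\kappa)-\Xi(\alpha,\kappa)\le U_\nu(w)=U_H(w).
\]
With (\ref{val}) and $U_\nu(\alpha)=U_H(\alpha)$, this is (\ref{G2}).

For $\alpha\in\overline D$, the integrand in (\ref{T2}), including the prefactor, is at most
\[
\|f\|_\mu\exp\{p\,\Xi(\alpha,\kappa)+o(p)(1+|\log\kappa|)\},
\]
and $\Xi(\alpha,\kappa)\le C-c|\log\kappa|$. By (\ref{G1}) and (N1), $\|\cT f\|_\nu\le e^{o(p)}\|f\|_\mu$.

For $\rho(\kappa)>0$, integrate (\ref{T3}) over $\Gamma_\kappa$. A sufficiently small fixed neighborhood of $-\kappa$ contributes at most $\|f\|_\nu e^{pU_\mu(\kappa)}$, because of the factor $(\kappa+\alpha)^N$. Elsewhere the integrand, including the prefactor, is at most
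\[
\|f\|_\nu\exp\{p[U_\nu(\alpha)-\Xi(\alpha,\kappa)+U_\mu(\kappa)]+o(p)\},
\]
uniformly in $\kappa$. The set $\{\rho>0\}$ is dense in $\cG_\mu$. So (\ref{G2}) and (N1) give $\|\cT^{-1}f\|_\mu\le e^{o(p)}\|f\|_\nu$. \qed

\medskip\noindent\emph{Proof of Theorem \ref{heat}.}
Here let $\mu$ be the semicircle law, $\nu$ the uniform law on the ellipse, and $\cT$ the heat operator. The classical equilibrium properties of these laws (see \cite[Chapter 5]{HP}) are
\[
U_\mu(x)\le\frac{x^2}4-\frac12,\qquad U_\nu(a+ib)\le\frac{a^2}{2(2-t)}+\frac{b^2}{2t}-\frac12
\]
for real $x,a,b$, with equality on the respective supports. With $\alpha=a+ib$,
\begin{align*}
\cT f(\alpha)&=\sqrt{\frac p{2\pi t}}\int_{-\infty}^\infty f(x)e^{-p(x-\alpha)^2/2t}\md x,\\
\cT^{-1}f(x)&=\sqrt{\frac p{2\pi t}}\int_{-\infty}^\infty f(\alpha)e^{p(x-\alpha)^2/2t}\md b,
\end{align*}
where $a$ is arbitrary in the second formula.

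In the first integral, the exponent $x^2/4-1/2-((x-a)^2-b^2)/2t$ has maximum $a^2/(2(2-t))+b^2/2t-1/2$ over $x$. This is $U_\nu(\alpha)$ on the ellipse. In the second, take $a=(2-t)x/2$. The exponent is then at most $x^2/4-1/2$, which is $U_\mu(x)$ on $[-2,2]$. The tails of both integrals are negligible because the potentials grow logarithmically. By (N1), both norms are at most $e^{o(p)}$, and Lemma \ref{transfer} applies. \qed

\section{Proofs of Theorem \ref{spike} and Corollary \ref{cor}}\label{SE}

\noindent\emph{Step 1: $\Psi$ maps $\Omega$ conformally into $\CC\setminus\cG_\mu$, with inverse $w$.}
Off the real axis this follows from (\ref{sub}). At a real $\alpha\in\Omega$ we have $\Psi'(\alpha)>0$, so the local inverse of $\Psi$ agrees with $w$ in $\CC^+$. Thus $w$ is real on a real neighborhood of $\Psi(\alpha)$, and $\rho$ vanishes there.

\medskip\noindent\emph{Step 2: the sample outliers.}
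We use exact separation \cite{BS} in the following form; see also \cite{SC,BY}. Consider a sample covariance matrix with four moments, $p/n\to c<1$, and population eigenvalues in a compact subset of $(0,\infty)$ with LSD $K$. Suppose that a fixed neighborhood of $\omega>0$ contains no population eigenvalue for large $p$, and that $z(\omega)=\omega(1-c+c\theta_K(\omega))$ satisfies $z'(\omega)>0$. Then almost surely, for large $p$, a fixed neighborhood of $z(\omega)$ contains no sample eigenvalue. Moreover, the number of sample eigenvalues above $z(\omega)$ equals the number of population eigenvalues above $\omega$.

Let $\alpha\in\Omega$ be positive and not a spike. Apply this result to $R^{-2}$ at $1/\alpha$, where the derivative condition is $b>0$. Then, given $\mathbf Y$, apply it to $B$ at $\omega(\alpha)=\alpha/(1-c_2\theta_H(\alpha))$. The derivative condition holds because $\psi=z\circ\omega$, $\psi'>0$ and $\omega'=\gamma_2(1+\Psi')/\gamma>0$. All spectra involved stay in a compact subset of $(0,\infty)$ by \cite{BYin}. For the zeros $\kappa_j$ of the characteristic polynomial $P$ of $(n_1/n_2)\mathbf F$ we obtain, almost surely for large $p$,
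\[
\#\{j:\kappa_j>\Psi(\alpha)\}=\#\{j:\beta_{p,j}>\alpha\}.
\]

Work on the event of probability one where this holds for all such rational $\alpha$ and the empirical distribution of the $\kappa_j$ tends to $\mu$. Fix $\alpha_0\in\Omega$ and put $\kappa_0=\Psi(\alpha_0)$. Let $m_0=m_k$ if $\alpha_0=\alpha_k$, and $m_0=0$ otherwise. Then $P=\pi_p\tilde P$, where $\pi_p$ has degree $m_0$ and tends to $(\kappa-\kappa_0)^{m_0}$, and $\tilde P$ has no zero in a fixed neighborhood of $\kappa_0$.

\medskip\noindent\emph{Step 3: a descent path.}
Let $\alpha_0\ne0$ and write $\Xi=\Xi(\alpha_0,\cdot)$. This is a continuous map from the Riemann sphere to $[-\infty,\infty]$. It equals $-\infty$ at $0$ and $\infty$, equals $+\infty$ at $-\alpha_0$, and is subharmonic on $\CC\setminus\{-\alpha_0\}$. By (\ref{dXi}) and Step 1, $\kappa_0$ is a nondegenerate saddle. Put $h=\Xi(\kappa_0)$.

By the maximum principle, every component of $\{\Xi>h\}$ contains $-\alpha_0$, so this set is connected. Joining the two ascending sectors at $\kappa_0$ within it gives a closed curve that separates the two descending sectors. These therefore lie in different components of $\{\Xi<h\}$. Each such component contains a local minimum of $\Xi$.

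The only local minima are $0$ and $\infty$. Away from $\cG_\mu\cup\{0,-\alpha_0,\infty\}$, $\Xi$ is harmonic and nonconstant. At a local minimum $\kappa\in\cG_\mu$, the one-sided derivatives given by (\ref{dXi}) and (\ref{e}) would force
\[
\Re\frac1{\kappa+\alpha_0}=\frac1{\kappa+e(\kappa)},\qquad\Big|\Im\frac1{\kappa+\alpha_0}\Big|\le\frac{\pi\rho(\kappa)}\gamma .
\]
Then $\alpha_0$ would correspond under (\ref{par}) to a point of $\overline{\mathcal O}$, and so would lie in $\overline D$, which it does not.

Hence there is a path from $0$ to $\infty$ that crosses $\kappa_0$ in the direction of steepest descent, and on which $\Xi<h$ elsewhere. We take it piecewise linear and set $u=\kappa/\alpha_0$ and $u_0=\kappa_0/\alpha_0$.

For $\alpha_0=0$ we use the positive $u$-axis instead. There the exponent is $(\gamma_1-1)\log u-\gamma\log(1+u)$ up to a constant, with a unique nondegenerate maximum at $u_0=(\gamma_1-1)/\gamma_2$.

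\medskip\noindent\emph{Step 4: counting zeros.}
The integrand of (\ref{T1}) is rational and $O(u^{-2})$ at infinity. Its only pole is $-1$, where the residue must therefore vanish. So we may integrate over the path of Step 3. Near $(\alpha_0,u_0)$ write
\[
\tilde P(\alpha u)\,u^{n_1-p}(1+u)^{-N-2}=e^{p\varphi_p(\alpha,u)}.
\]
Up to imaginary constants, the holomorphic functions $\varphi_p$ converge uniformly. The limit has a nondegenerate critical point in $u$ at $\Psi(\alpha)/\alpha$. Thus $\varphi_p(\alpha,\cdot)$ has a critical point $u_p(\alpha)$ that is holomorphic in $\alpha$ and tends to $\Psi(\alpha)/\alpha$.

By (N2), the part of the path outside a small neighborhood of $u_0$ is exponentially negligible compared with the saddle value, uniformly for $\alpha$ in a sufficiently small disc around $\alpha_0$. Deform the remaining part to pass through $u_p(\alpha)$. The saddle point method gives, uniformly on this disc,
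\[
Q(\alpha)=C_p\,\frac{e^{p\varphi_p(\alpha,u_p(\alpha))}}{\sqrt{-\partial_u^2\varphi_p(\alpha,u_p(\alpha))}}\,\Big[(\Psi(\alpha)-\kappa_0)^{m_0}+o(1)\Big],
\]
with constants $C_p\ne0$. The factor before the bracket is holomorphic and has no zeros. By Hurwitz's theorem, for large $p$ the polynomial $Q$ has exactly $m_0$ zeros in a fixed neighborhood of $\alpha_0$, and they tend to $\alpha_0$.

By (\ref{sym}), exchanging the two samples replaces the zeros of $Q$ by their reciprocals. The case $\alpha_0=0$ for the exchanged problem therefore excludes zeros near infinity. Covering the compact set $\{\alpha:\dist(\alpha,\overline D)\ge\varepsilon\}\cup\{\infty\}$ by finitely many of these neighborhoods proves Theorem \ref{spike}. \qed

\medskip\noindent\emph{Proof of Corollary \ref{cor}.}
(i) Cover $\overline D$ by finitely many open discs of radius $r/3$ centered in $\overline D$. By Theorems \ref{main} and \ref{supp}, w.h.p.\ each contains at least $cp$ corrected eigenvalues. So none within $r/3$ of $\overline D$ is isolated. By Theorem \ref{spike}, each remaining one is close to a distant spike and has at most $\sum_km_k$ neighbors within distance $r$.

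(ii) By Theorem \ref{spike}, the corrected eigenvalues eventually stay in a compact subset of $\CC\setminus(-\infty,0]$. So the average tends to $\int f\md\nu$ by Theorem \ref{main}. Both $\nu$ and $H$ are supported in $\overline D$, and by Theorem \ref{supp}(iii) their Cauchy transforms agree outside it. Cauchy's formula gives $\int f\md\nu=\int f\md H$. \qed

\end{document}
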